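# Linear-Time Approximation of the Optimal Structured LQR Gain on Chains and, with Bounded Gains, on Networks of Dimension up to Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the continuous-time Linear-Quadratic-Regulator (LQR) problem over static gains whose zero pattern is the interaction graph of a network. Each agent is a chain of integrators of fixed order with its own input, and the couplings enter through that input; this includes the fully actuated case $B=I$. Degrees, couplings and the conditioning of the weights are bounded, and the initial states of different agents are uncorrelated. Projected gradient descent can stop at a spurious local minimum of this problem. We show that the global optimum can nevertheless be approximated within a factor $1+\varepsilon$, in time linear in the number of agents, in two settings. First, on graphs of bounded bandwidth, the guarantee is relative to all stabilizing structured gains. Second, on graphs of at most cubic growth, it is relative to all stabilizing structured gains whose entries obey a prescribed, sufficiently large bound. Neither result assumes weak coupling, convexity or a stability margin. The dependence on $1/\varepsilon$ is exponential in the first setting and doubly exponential in the second. Lastly, we show that on general directed graphs of degree four there is no polynomial-time approximation scheme unless P = NP.

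## 1 Introduction

A distributed controller lets each agent use only the states of its neighbors. For LQR this restricts the feedback gain to a subspace, and the Riccati equation no longer gives the optimum. Bu, Mesbahi and Mesbahi [1] study this problem in continuous time by updating the gain directly. Without the restriction, their gradient methods converge to the global optimum. With it, for networks in which agents control their own dynamics, they obtain convergence to a first-order stationary point. Whether one can efficiently get close to the *best* structured gain is left unanswered.

There are reasons for pessimism. Stabilization by decentralized feedback with bounded gains is NP-hard [2], and so is unconstrained static output feedback stabilization [3, 4]. The structured stabilizing gains can form exponentially many connected components [5]. Global guarantees are known under additional algebraic structure, such as quadratic invariance [6].

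Another line of work shows that localized controllers approach the centralized optimum as the communication radius grows [7, 8, 9]. This does not compare a controller with the best one on a fixed graph. For fully actuated discrete-time systems, competitive ratios of designs that use only local model information are studied in [10, 11].

In this paper the graph is fixed and the controller is static. For the agents described in the abstract, with data bounded as in §3.1, we prove the following.

- **Chains (Theorem 4.1).** On graphs of bounded bandwidth, the structured problem has a linear-time approximation scheme. Nothing is assumed about the optimal gain.
- **Dimension at most three (Theorem 5.1).** On graphs of at most cubic growth, the problem with a bound on the entries of the gain has a linear-time approximation scheme. The bound must exceed a fixed multiple of the bound on the data, and the computed gain respects it.
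- **General graphs (Theorem 6.1).** On directed graphs of degree four, both problems are NP-hard to approximate within some constant factor.

To our knowledge these are the first approximation schemes for static structured LQR relative to the true structured optimum. They are complexity results, and their constants are far too large for direct use.

The algorithms split the graph into small patches and optimize each patch, as in [12]. The difficulty is to show that splitting loses little. A principal submatrix of a Hurwitz matrix need not be Hurwitz, so cutting a single edge can make the cost infinite. Moreover, the cost controls only averages over the network. It does not prevent an optimal gain from having large entries, or a stability margin that vanishes as the network grows.

We overcome this by surrounding each cut with a layer of damping, whose profile is adapted to the optimal closed loop. Uniform damping was used as a homotopy for local search in [13]. Our proofs also use three known devices: freezing of coefficients, exponential conjugation [14], and a Hölder estimate for path metrics with degenerate weights [15].

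Notation is collected in §2, and §3 sets up the problem. Chains are treated in §4, networks of dimension at most three in §5, and hardness in §6. We close in §7 with open cases.

## 2 Notation and Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $|K|_\infty$ for the largest absolute entry of $K$. Subscripts $ij$ refer to the block belonging to agents $i$ and $j$.

For a matrix function $G$ of time $\tau\ge0$, let $\widehat G$ be its Laplace transform, and put
$$\|G\|_2^2=\int_0^\infty\|G(\tau)\|_F^2\,d\tau,\qquad \mathcal N(G)^2=\|G\|_2^2+\|\dot G\|_2^2 .$$
For a function $E$ of the Laplace variable, $\|E\|_\infty=\sup_{\operatorname{Re}z\ge0}\|E(z)\|$. We use the following standard facts.

**Proposition 2.1.**

(a) If $\widehat G_1=\widehat G_2E$, then $\|G_1\|_2\le\|G_2\|_2\|E\|_\infty$.

(b) If all row and column sums of the array $(\|E_{ij}\|)$ are at most $a$, then $\|E\|\le a$.

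(c) For a square matrix $T$, we have $\sum_k|\lambda_k(T)|\le\|T\|_*$. If $I+T$ is invertible, then $\|(I+T)^{-1}\|\,|\det(I+T)|\le e^{\|T\|_*}$.

Part (a) is Parseval's identity and part (b) is Schur's test. The first claim in (c) is Weyl's inequality. In the second, the left side is a product of singular values of $I+T$, and $\sigma_k(I+T)\le1+\sigma_k(T)$.

## 3 Problem Setup and its Analytical Properties

### 3.1 Structured LQR on a network

Let $\mathcal G=(V,\mathcal E)$ be a graph on $V=\{1,\dots,N\}$, directed or not, that contains all self-loops. Degrees, distances $d(i,j)$ and balls $\mathbb B(i,r)$ refer to the underlying undirected graph.

Fix an order $\nu\ge1$. Agent $i$ has state $x_i=(y_i,\dot y_i,\dots,y_i^{(\nu-1)})$ and obeys
$$y_i^{(\nu)}=u_i+\sum_{j:(i,j)\in\mathcal E}L_{ij}x_j,\qquad L_{ij}\in\mathbb R^{1\times\nu}.$$
We write this as $\dot x=Ax+Bu$, with $B=I_N\otimes e_\nu$. For $\nu=1$ we have $B=I$, and $A$ is any matrix supported on the graph, as in [1, §7]. The case $\nu=2$ covers double-integrator formations and mass-spring networks with an input at every mass.

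Let $\mathcal U$ be the space of gains with $K_{ij}=0$ for $(i,j)\notin\mathcal E$. Put $A_K=A-BK$ and
$$\mathcal K_\kappa=\{K\in\mathcal U:\ A_K\text{ is Hurwitz},\ |K|_\infty\le\kappa\}.$$
The value $\kappa=\infty$ is allowed. The cost is
$$f(K)=\operatorname{Tr}(X\Sigma),\qquad A_K^\top X+XA_K+Q+K^\top RK=0.$$

**Standing assumptions.** For a constant $\Gamma\ge1$:

- degrees are at most $\Gamma$, and $|L|_\infty\le\Gamma$;
- $Q$, $R$ and $\Sigma$ are symmetric, with eigenvalues in $[1/\Gamma,\Gamma]$;
- $\Sigma$ is block diagonal with respect to the agents;
- $Q$ and $R$ have at most $\Gamma$ nonzero entries in each row;
- $\kappa\ge2\nu\Gamma$.

The letters $C,c$ denote positive constants that may change from line to line. They depend only on $\nu$ and $\Gamma$, and in addition on the bandwidth in §4 and on $\kappa$ in §5. Running times count arithmetic operations and comparisons.

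The set $\mathcal K_\kappa$ is nonempty. It contains the gain $K^\circ$ that cancels the couplings and gives each agent the characteristic polynomial $(z+1/\nu)^\nu$. However, the problem has spurious local minima even on a path.

**Example 3.1.** Take the undirected path on four nodes, with $\nu=1$, $A=0$, $\Sigma=I$,
$$R=\operatorname{diag}(401,1,1,1),\qquad Q=R-20W,\qquad W=e_1e_4^\top+e_4e_1^\top .$$
At $K=I$ we have $X=R-10W$ and $f=404$. The gradient $10W$ is orthogonal to $\mathcal U$. The Hessian formula of [1] gives
$$\nabla^2f[D,D]=\operatorname{Tr}(D^\top RD)-10\operatorname{Tr}\big(D^\top(D^\top W+WD)\big).$$
For tridiagonal $D$, the matrix $WD$ vanishes on the tridiagonal band, so the last trace is zero. Thus $K=I$ is a strict local minimum. Yet $K=I-\sum_{i=2}^4e_ie_{i-1}^\top$ has cost $403\frac{11}{16}$. Disjoint copies give the same relative gap for arbitrarily large $N$.

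### 3.2 The cost of a patch

For $S\subseteq V$, let $\mathcal F_\kappa(S)$ be the set of Hurwitz matrices $(A_K)_{SS}$ with $K\in\mathcal U$ and $|K|_\infty\le\kappa$. For a matrix function $G$ indexed by $S\times S$, extended by zero rows outside $S$, define
$$\mathcal J(G)^2=\big\|Q^{1/2}G\,\Sigma_{SS}^{1/2}\big\|_2^2+\big\|R^{1/2}B^\top(AG-\dot G)\,\Sigma_{SS}^{1/2}\big\|_2^2 .$$
This is a seminorm, and $\mathcal J\le C\mathcal N$. Put
$$f_S(F)=\mathcal J(e^{F\tau})^2,\qquad \phi_\kappa(S)=\inf_{F\in\mathcal F_\kappa(S)}f_S(F).$$
Since $B^\top(A-A_K)=K$, we have $f_V(A_K)=f(K)$.

Suppose $\mathcal P$ is a partition of $V$ and $F_S\in\mathcal F_\kappa(S)$ for each $S\in\mathcal P$. Setting $K_{ij}=L_{ij}$ between different parts produces a gain $K\in\mathcal K_\kappa$ whose closed loop is block diagonal with blocks $F_S$. As $\Sigma$ is block diagonal,
$$f(K)=\sum_{S\in\mathcal P}f_S(F_S).\tag{1}$$
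The cost of cancelling the couplings is included in the terms $f_S$.

**Lemma 3.2.** Let $F\in\mathcal F_\kappa(S)$ and $G=e^{F\tau}$. Then
$$|S|\le\mathcal N(G)^2\le Cf_S(F),\qquad \sum_{i,j}\|F_{ij}\|\le Cf_S(F),\qquad \|\widehat G\|_\infty\le Cf_S(F).$$
Moreover, $f_S$ has compact sublevel sets, $\phi_\kappa(S)$ is attained, and $c|S|\le\phi_\kappa(S)\le C|S|$.

*Proof.* First, $\mathcal N(G)^2\ge-2\int\langle G,\dot G\rangle=\nu|S|$. The columns of $AG-\dot G$ lie in the range of $B$, so $\mathcal N(G)\le C\mathcal J(G)$.

Let $Y=\int GG^\top$, so that $FY+YF^\top+I=0$. Then $\operatorname{Tr}Y^{-1}=-2\operatorname{Tr}F\le2\|F\|_*$, and
$$\|F\|_*^2\le\|FY^{1/2}\|_F^2\,\|Y^{-1/2}\|_F^2\le2\|\dot G\|_2^2\,\|F\|_* .$$
Hence $\|F\|_*\le Cf_S(F)$. The matrix of signs of the entries of $F$ has spectral norm at most $C$. Pairing it with $F$ gives the second bound.

For $\operatorname{Re}z\ge0$, the Lyapunov equation gives $\widehat G\widehat G^*\preceq\widehat GY+Y\widehat G^*$. Therefore $\|\widehat G\|_\infty\le2\|Y\|\le2\|G\|_2^2$.

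These bounds keep each sublevel set bounded and away from instability, so it is compact. Finally, $K^\circ$ shows that $\phi_\kappa(S)\le C|S|$. ∎

Small patches can be solved by exhaustive search.

**Lemma 3.3.** If $|S|\le s$ and $0<\varepsilon<1/2$, then a matrix $F\in\mathcal F_\kappa(S)$ with $f_S(F)\le(1+\varepsilon)\phi_\kappa(S)$ can be found in $(Cs/\varepsilon)^{Cs}$ operations.

*Proof.* Let $F$ be a minimizer and $G=e^{F\tau}$. By Lemma 3.2, the entries of $F$ and the norm $\|\widehat G\|_\infty$ are at most $Cs$.

If $\|D\|\le c\varepsilon/s$, then $F+D$ is Hurwitz, with resolvent $\widehat G(I-D\widehat G)^{-1}$. Apply Proposition 2.1(a) to this resolvent and to its product with $F$. For $c$ small, it follows that $\mathcal N(e^{(F+D)\tau}-G)$ is a sufficiently small multiple of $\varepsilon\mathcal N(G)$ to give $f_S(F+D)\le(1+\varepsilon)f_S(F)$.

It therefore suffices to search a grid of mesh $c\varepsilon/s$ in the box $|K|_\infty\le\min\{\kappa,Cs\}$, which has dimension at most $Cs$. Each grid point needs one stability test and one Lyapunov equation. ∎

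### 3.3 Damping within the zero pattern

A matrix $F=(A_K)_{SS}$ is the first-order form of an equation $p(d/d\tau)y=0$, where
$$p(z)=z^\nu I+\sum_{k<\nu}(K_k-L_k)z^k .$$
Here $K_k$ and $L_k$ collect the coefficients of $y^{(k)}$ on $S\times S$.

For $\lambda>0$ and $\mu\ge0$, let $T_{\lambda,\mu}$ be the lower triangular $\nu\times\nu$ matrix with entries $\binom kl(-\mu)^{k-l}\lambda^l$, for $0\le l\le k<\nu$. We let it act on the state of each agent. When $\nu=1$ it is the identity.

**Lemma 3.4.** Let $F=(A_K)_{SS}$ with $K\in\mathcal U$, and let $T=T_{\lambda,\mu}$.

(a) The matrix $T(\lambda F-\mu I)T^{-1}$ is the first-order form of $\lambda^\nu p((z+\mu)/\lambda)$.

(b) If $M=\operatorname{diag}(\mu_iI_\nu)$ and $T_M=\operatorname{diag}(T_{1,\mu_i})$, then $T_M(F-M)T_M^{-1}=(A_{K'})_{SS}$ for some $K'\in\mathcal U$.

(c) If $F$ is Hurwitz, $G=e^{F\tau}$, and $0\le1-\lambda,\ \mu\le\alpha\le1/2$, then
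$$\mathcal J\big(e^{-\mu\tau}TG(\lambda\tau)T^{-1}\big)\le\mathcal J(G)+C\alpha\,\mathcal N(G).$$

*Proof.* By Leibniz's rule, the signal $e^{-\mu\tau}y(\lambda\tau)$ has state $e^{-\mu\tau}Tx(\lambda\tau)$. This proves (a).

For (b), the diagonal blocks remain companion matrices, by (a) applied to a single agent. The off-diagonal blocks vanish outside their last row. They keep this form because $T_{1,\mu_i}$ is lower triangular, and zero blocks remain zero.

For (c), note that $T^{\pm1}=I+O(\alpha)$. The new response and its derivative equal $e^{-\mu\tau}G(\lambda\tau)$ and $e^{-\mu\tau}\dot G(\lambda\tau)$, up to errors of size $C\alpha(\|G\|_F+\|\dot G\|_F)(\lambda\tau)$. Insert these in the definition of $\mathcal J$, use $e^{-\mu\tau}\le1$, and rescale time. ∎

## 4 Structured Synthesis on Chains

In this section $\kappa=\infty$, and we drop it from $\phi$ and $\mathcal F$. We assume that the agents are numbered so that $|i-j|\le b$ for every edge. Paths, cycles and strips of fixed width admit such a numbering.

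**Theorem 4.1.** Let the bandwidth be at most $b$. For every $\varepsilon\in(0,1/2)$, one can compute a gain $K^\varepsilon\in\mathcal K_\infty$ with
$$f(K^\varepsilon)\le(1+\varepsilon)\min_{K\in\mathcal K_\infty}f(K)$$
in $\exp\big(C\varepsilon^{-16}\log(1/\varepsilon)\big)\,N$ operations. Its closed loop is block diagonal, with at most $C\varepsilon^{-16}$ agents in each block.

We first outline the idea. An interval of $n$ agents is cut once, at a cost $o(n)$, and the procedure is repeated on the two pieces. To make the cut, we raise the damping in many small steps, placed where the optimal closed loop is well behaved. The effects of these steps must be nearly independent. This requires a bound on how far disturbances travel, and the bound must hold although individual gains may be of order $n$.

### 4.1 A propagation bound for unbounded gains

Let $S$ be an interval of $n$ agents. Let $F$ attain $\phi(S)$, and put $G=e^{F\tau}$. By Lemma 3.2,
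$$\mathcal N(G)^2+\sum_{i,j}\|F_{ij}\|\le Cn.\tag{2}$$

**Lemma 4.2.** For $0<\alpha\le1$ and $i\ne j$,
$$\gamma_{ij}:=\int_0^\infty e^{-\alpha\tau}\|G_{ij}\|_F^2\,d\tau\le Cn\exp\big(-c\alpha|i-j|^2/n\big).$$

*Proof.* Let $D=\operatorname{diag}(e^{k}I_\nu)_{k\in S}$ and $F_\pm=D^{\pm1}FD^{\mp1}$. By (2) and the bandwidth condition, $\|F_\pm\|_*\le Cn$.

Let $\operatorname{Re}z=x>0$. Each eigenvalue $\lambda$ of $F$ has negative real part, so $|z|/|z-\lambda|\le1+|\lambda|/x$. Proposition 2.1(c) gives first $|\det(I-F_\pm/z)|^{-1}\le e^{Cn/x}$, and then
$$\|(z-F_\pm)^{-1}\|\le|z|^{-1}e^{C_1n/x}$$
for a constant $C_1\ge1$. The $(i,j)$ block of this resolvent is $e^{\pm(i-j)}\widehat G_{ij}(z)$.

Put $d=|i-j|$ and $x=2C_1n/d\ge1$. Then $\|\widehat G_{ij}(z)\|\le e^{-d/2}/|z|$ on the line $\operatorname{Re}z=x$. By Parseval's identity,
$$\int_0^\infty e^{-2x\tau}\|G_{ij}\|_F^2\,d\tau\le\nu e^{-d}.$$
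Hölder's inequality between this bound and (2), with weight $\alpha/(2x)$, gives $\gamma_{ij}\le Cn\,e^{-\alpha d/(2x)}$. ∎

### 4.2 Making one cut

**Lemma 4.3.** There is a constant $n_0$ such that every interval $S$ with $n\ge n_0$ agents splits into intervals $S'$ and $S''$, each with at most $2n/3$ agents, for which
$$\phi(S')+\phi(S'')\le\phi(S)+Cn^{15/16}.$$

*Proof.* Put $\alpha=n^{-1/16}$ and $q=\lceil n^{1/4}\rceil$, and define $\gamma_{ij}$ as in Lemma 4.2 for all pairs.

*Step 1: choosing the locations.* Let
$$\xi_i=\sum_j\big(\mathcal N(G_{ij})^2+\mathcal N(G_{ji})^2+\|F_{ij}\|+\|F_{ji}\|\big).$$
By (2), $\sum_i\xi_i\le Cn$. Hence the middle third of $S$ contains an interval $\Omega$ of length $\lceil n^{7/8}\rceil$ with
$$\sum_{i\in\Omega}\xi_i\le Cn^{7/8}=C\alpha^2n.\tag{3}$$

Divide $\Omega$ into $8q+4$ segments of nearly equal length. On at least half of the even-numbered segments, the average of $\xi$ is at most $C$. In $2q+1$ of these, choose a window of $2b$ consecutive agents on which $\sum\xi_i\le C$.

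Call the windows $W_{-q},\dots,W_q$, from left to right, and let $m_k$ be the midpoint of $W_k$. An edge that crosses $m_k$ has both ends in $W_k$. Distinct windows are at distance at least $cn^{5/8}$, and we call a pair $(i,j)$ at such a distance *far*. By Lemma 4.2, for large $n$,
$$\sum_{(i,j)\text{ far}}\gamma_{ij}\le Cn^3e^{-cn^{3/16}}\le1/n.\tag{4}$$

Let $\Pi$ be the projection onto the agents to the left of $m_k$. Then
$$[\Pi,G](\tau)=\int_0^\tau G(\tau-\sigma)\,[\Pi,F]\,G(\sigma)\,d\sigma .$$
The commutator $[\Pi,F]$ is supported on $W_k\times W_k$ and has norm at most $C$. The rows and columns of $G$ in $W_k$ have $L^2$ norm at most $C$. After multiplication by $e^{-\alpha\tau/2}$, they have $L^1$ norm at most $C\alpha^{-1/2}$. Young's convolution inequality therefore gives
$$\sum_{m_k\text{ between }i\text{ and }j}\gamma_{ij}=\big\|e^{-\alpha\tau/2}[\Pi,G]\big\|_2^2\le C/\alpha.\tag{5}$$

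*Step 2: stability after the cut.* For a constant $H\ge1$ to be chosen, put
$$\mu_i=\alpha+\frac Hq\,\#\{1\le k\le q:\ m_{-k}<i<m_k\},\qquad M=\operatorname{diag}(\mu_iI_\nu).$$
Let $\Delta$ consist of the blocks of $F$ that cross $m_0$, and set
$$\widetilde F=F-\Delta-M,\qquad P(\tau)=G(\tau)e^{-M\tau}.$$
The $j$th block column of $\widehat P(z)$ is that of $(z+\mu_j-F)^{-1}$. Consequently $(z-\widetilde F)\widehat P=I+E$, where
$$E=E^1+E^2,\qquad E^1_{ij}=(\mu_i-\mu_j)\widehat P_{ij},\qquad E^2=\Delta\widehat P .$$

A pair separated by two midpoints is far. Thus (4) and (5) give
$$\sum_{i,j}|\mu_i-\mu_j|^2\gamma_{ij}\le\frac{H^2}{q^2}\cdot2q\cdot\frac C\alpha+\frac{H^2}n\le CH^2\alpha^3.\tag{6}$$
By Cauchy–Schwarz, $\|\widehat P_{ij}(z)\|_F^2\le\gamma_{ij}/\alpha$ for $\operatorname{Re}z\ge0$. Hence $\|E^1\|_\infty\le CH\alpha$.

The matrix $E^2$ involves only the rows $i\in W_0$ of $\widehat P$. For such an $i$ and any $j$, either $(i,j)$ is far, or $\mu_j\ge H$. In the latter case $\|\widehat P_{ij}(z)\|_F^2\le\|G_{ij}\|_2^2/(2H)$. It follows that
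$$\|E^2\|_\infty^2\le C\Big(\frac1H+\frac1{n\alpha}\Big).$$

The constants so far do not depend on $H$. Fix $H$, and then $n_0$, so that $\|E\|_\infty\le1/2$. Then $z-\widetilde F$ is invertible on the closed right half-plane, so $\widetilde F$ is Hurwitz. Its resolvent is $\widehat P(I+E)^{-1}$.

*Step 3: the cost.* Let $\widetilde G=e^{\widetilde F\tau}$. Since $\widetilde G(0)=P(0)=I$, the transforms of $\widetilde G-P$ and of its derivative are
$$-\widehat PE(I+E)^{-1}\qquad\text{and}\qquad-\big[(z\widehat P-I)E+E\big](I+E)^{-1}.$$
Here $z\widehat P-I$ is the transform of $\dot P$. We bound the $L^2$ norms of the terms as follows.

- The products with $E^1$ contribute at most $C\alpha\,\mathcal N(P)\le C\alpha\sqrt n$.
- The products with $E^2$ involve only the columns of $P$ and $\dot P$ in $W_0$, so they contribute at most $C$.
- The term $E$ itself contributes at most $C$, by (6) and the choice of $W_0$.

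Next, $P-e^{-\alpha\tau}G$ is supported on the columns in $\Omega$. By (3), its $\mathcal N$-norm is at most $C\alpha\sqrt n$. Altogether,
$$\mathcal N(\widetilde G-e^{-\alpha\tau}G)\le C\alpha\sqrt n .$$

Put $F'=T_M\widetilde FT_M^{-1}$. Lemma 3.4(b), applied to $F-\Delta$, shows that $F'\in\mathcal F(S)$. It is block diagonal with respect to the two sides $S',S''$ of $m_0$.

The matrices $T_M^{\pm1}$ are bounded and agree with $T_{1,\alpha}^{\pm1}$ outside $\Omega$. Using (3) once more,
$$\mathcal N\big(e^{F'\tau}-e^{-\alpha\tau}T_{1,\alpha}GT_{1,\alpha}^{-1}\big)\le C\alpha\sqrt n .$$
Lemma 3.4(c) now gives $\sqrt{f_S(F')}\le\sqrt{\phi(S)}+C\alpha\sqrt n$. Since $\phi(S)\le Cn$, we conclude that
$$\phi(S')+\phi(S'')\le f_S(F')\le\phi(S)+C\alpha n .\qquad\blacksquare$$

### 4.3 Proof of Theorem 4.1

Let $s\ge n_0$. Starting from $V$, apply Lemma 4.3 to every interval longer than $s$.

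When an interval of length $n$ is split, charge $Cn^{-1/16}$ to each of its agents. The lengths of the intervals containing a given agent decrease geometrically, so its total charge is at most $Cs^{-1/16}$. We obtain a partition $\mathcal P$ into intervals of length at most $s$ with
$$\sum_{S\in\mathcal P}\phi(S)\le\phi(V)+Cs^{-1/16}N\le(1+Cs^{-1/16})\,\phi(V).$$
Choose $s=C\varepsilon^{-16}$, so that the last factor is at most $1+\varepsilon/3$.

The algorithm does not need to know $\mathcal P$. It applies Lemma 3.3, with accuracy $\varepsilon/3$, to each of the at most $sN$ intervals of length at most $s$. Dynamic programming over the right endpoint then finds the cheapest partition into such intervals, in $O(sN)$ operations. By (1), the assembled gain has cost at most $(1+\varepsilon/3)^2\phi(V)\le(1+\varepsilon)\phi(V)$. ∎

## 5 Structured Synthesis in Dimension at Most Three

We now let $\kappa$ be finite and assume *cubic growth*:
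$$|\mathbb B(i,r)|\le\Gamma r^3\qquad\text{for all }i\in V\text{ and }r\ge1 .$$
For a suitable $\Gamma$, this covers subgraphs of $\mathbb Z^3$. It also covers any network in $\mathbb R^3$ with bounded density of agents and bounded link length.

**Theorem 5.1.** Let $\mathcal G$ have cubic growth, and let $2\nu\Gamma\le\kappa<\infty$. For every $\varepsilon\in(0,1/2)$, one can compute a gain $K^\varepsilon\in\mathcal K_\kappa$ with
$$f(K^\varepsilon)\le(1+\varepsilon)\min_{K\in\mathcal K_\kappa}f(K)$$
in $e^{Cs\log s}N$ operations, where $s=\exp\big(C\varepsilon^{-2}\log(1/\varepsilon)\big)$. Its closed loop is block diagonal, with at most $s$ agents in each block.

A separating surface cannot in general avoid the fragile parts of the closed loop. We therefore let the damping vary slowly where the closed loop is sensitive, and quickly elsewhere. The resulting layer is thin if the sensitivities have a bounded moment of some order $p>2$. The cost supplies only the second moment, but a small uniform damping supplies slightly more. This gain is what allows us to reach dimension three.

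Throughout the section, $K$ minimizes $f$ on $\mathcal K_\kappa$, and $G=e^{A_K\tau}$. Thus $\mathcal N(G)^2\le CN$. Pairs of agents at infinite distance are omitted from all sums.

### 5.1 A path to the decoupled gain

For $t\in[0,1]$, let $K(t)\in\mathcal U$ be the gain with closed-loop polynomial
$$(z+t/\nu)^\nu I+\sum_{k<\nu}(1-t)^{\nu-k}(z+t/\nu)^k(K_k-L_k).$$
Then $K(0)=K$ and $K(1)=K^\circ$. For $\nu=1$ this is the segment between them. Write $A_t=A_{K(t)}$. By Lemma 3.4(a), for $t<1$,
$$e^{A_t\tau}=e^{-t\tau/\nu}\,T\,G((1-t)\tau)\,T^{-1},\qquad T=T_{1-t,\,t/\nu}.\tag{7}$$

**Lemma 5.2.** We have $K(t)\in\mathcal K_\kappa$, $\|A_t\|\le C$, and $\|A_t-A_{t'}\|\le C|t-t'|$.

*Proof.* Stability follows from (7) and from $K(1)=K^\circ$. The norm bounds hold because $K(t)$ is a polynomial in $t$ with bounded, sparse coefficients.

To check the bound on the entries, expand
$$K_l(t)=L_l+\beta_lI+\sum_{k=l}^{\nu-1}\beta_{lk}(K_k-L_k).$$
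The coefficients satisfy
$$0\le\beta_l\le t,\qquad 0\le\beta_{lk}\le(1-t)^{\nu-k}t^{k-l},\qquad \beta_{ll}=(1-t)^{\nu-l}\ge1-\nu t .$$
The binomial theorem gives $\sum_k\beta_{lk}\le1-t$, and hence $\sum_{k>l}\beta_{lk}\le(\nu-1)t$. Therefore
$$|K_l(t)|_\infty\le(1-t)\kappa+t\big(1+(2\nu-1)\Gamma\big)\le\kappa .\qquad\blacksquare$$

**Lemma 5.3.** Let $0<\alpha\le1/2$. There are $\theta=c\alpha\le1/4$ and weights $w_{ij}>0$ such that
$$\|(e^{A_t\tau})_{ij}\|\le Cw_{ij}e^{-c\alpha\tau}\qquad\text{for all }t\in[\alpha,1].\tag{8}$$
With $p=2/(1-\theta)$, they satisfy
$$\sum_{i,j}w_{ij}^p\,e^{\theta d(i,j)}\le C\alpha^{-3}N.\tag{9}$$

*Proof.* Put $\xi_{ij}=\mathcal N(G_{ij})$. Then $\sup_\tau\|G_{ij}(\tau)\|_F\le\xi_{ij}$ and $\sum\xi_{ij}^2\le CN$.

There is a constant $\eta>0$ such that $\|e^{A_t\tau}\|\le Ce^{-\tau/(2\nu)}$ for $t\ge1-\eta$. Indeed, $A_t$ is then a small perturbation of $A_1$, which consists of identical blocks with eigenvalue $-1/\nu$. For $t\le1-\eta$, the matrices $T^{\pm1}$ in (7) are bounded. In both cases,
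$$\|(e^{A_t\tau})_{ij}\|\le C(1+\xi_{ij})e^{-\alpha\tau/\nu}.$$

Let $a$ bound $\|A_t\|$. The $(i,j)$ block of $A_t^k$ vanishes for $k<d(i,j)$, so also
$$\|(e^{A_t\tau})_{ij}\|\le\sum_{k\ge d(i,j)}\frac{(a\tau)^k}{k!}\le e^{-d(i,j)}e^{3a\tau}.$$

Take the geometric mean of the two bounds, with weights $1-\theta$ and $\theta=\alpha/(2\nu(3a+1))$. This gives (8) with
$$w_{ij}=(1+\xi_{ij})^{1-\theta}e^{-\theta d(i,j)}.$$
Finally, $w_{ij}^pe^{\theta d(i,j)}\le2\xi_{ij}^2+2e^{-\theta d(i,j)}$. Cubic growth gives $\sum_je^{-\theta d(i,j)}\le C\theta^{-3}$, and (9) follows. ∎

### 5.2 A thin damping layer

Fix $Z\subseteq V$ with $|Z|\le\delta N$, where $0<\delta\le1$. For $i\ne j$ define
$$v_{ij}=\sum_{k\in\mathbb B(i,1)}w_{kj}+\sum_{k\in\mathbb B(j,1)}w_{ki},\qquad \ell_{ij}=\frac{\alpha^2}{v_{ij}\,d(i,j)^4}.$$
Both arrays are symmetric. Since degrees are bounded, $v$ also satisfies (9).

Let $D$ be the shortest-path distance when a jump from $i$ to $j$ has length $\ell_{ij}$. Set
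$$t_i=\max\{\alpha,\,1-D(i,Z)\},\qquad \Omega=\{i:\ t_i>\alpha\}.$$
Then $t_i=1$ on $Z$, and $|t_i-t_j|\le\ell_{ij}$.

**Lemma 5.4.** $|\Omega|\le C\alpha^{-25}\delta^{\theta/2}N$.

*Proof.* Put
$$m_{jk}=d(j,k)^{p+1}\ell_{jk}^{-p}=\alpha^{-2p}\,v_{jk}^p\,d(j,k)^{5p+1}.$$
Since $p<3$ and $d^{16}\le C\theta^{-16}e^{\theta d}$, inequality (9) gives $\sum m_{jk}\le C\alpha^{-25}N$.

Let $\rho=\delta^{-1/4}$. At most $\Gamma\rho^3\delta N=\Gamma\delta^{1/4}N$ agents lie within graph distance $\rho$ of $Z$.

Consider any other $i\in\Omega$. There is a sequence of jumps from $i$ to $Z$, with no repeated agent, of total $\ell$-length less than $1$. Stop it when it first leaves $\mathbb B(i,\rho)$. Summing over the jumps made so far, Hölder's inequality gives
$$\rho\le\sum d=\sum\ell^{\frac p{p+1}}m^{\frac1{p+1}}\le\Big(\sum m\Big)^{\frac1{p+1}}.$$
Hence
$$\rho^{p+1}\le\sum_{j\in\mathbb B(i,\rho)}\ \sum_km_{jk}.$$

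Sum this over all such $i$. Each $j$ is counted at most $\Gamma\rho^3$ times, so their number is at most $C\alpha^{-25}\rho^{2-p}N$. The claim follows because $p-2\ge2\theta$. ∎

**Lemma 5.5.** Let $\alpha$ be smaller than a suitable constant, and let $\delta=\alpha^{12/\theta^2}$. Let $K'$ be the gain whose $i$th row is the $i$th row of $K(t_i)$. Then $K'\in\mathcal K_\kappa$ and $f(K')\le f(K)+C\alpha N$.

*Proof.* By Lemma 5.2, $K'\in\mathcal U$ and $|K'|_\infty\le\kappa$. Write $A'=A_{K'}$. Let $P(\tau)$ be the matrix whose $j$th block column is that of $e^{A_{t_j}\tau}$. Then
$$(z-A')\widehat P=I+E,\qquad E_{ij}=\sum_{k\in\mathbb B(i,1)}(A_{t_j}-A_{t_i})_{ik}\,\widehat P_{kj}.$$
We have $E_{ii}=0$. For $i\ne j$ and $\operatorname{Re}z\ge0$, inequality (8) gives
$$\|E_{ij}(z)\|\le C|t_i-t_j|\,v_{ij}/\alpha\le C\alpha\,d(i,j)^{-4}.$$

Cubic growth implies $\sum_{j\ne i}d(i,j)^{-4}\le C$. By Proposition 2.1(b), $\|E\|_\infty\le C\alpha\le1/2$. Thus $A'$ is Hurwitz. Its response $G'=e^{A'\tau}$ has transform $\widehat P(I+E)^{-1}$, and so
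$$\|G'-P\|_2\le C\alpha\|P\|_2.\tag{10}$$

Let $\Omega^+$ be the set of agents within distance one of $\Omega$. Let $\sum'$ denote summation over pairs with at least one index in $\Omega^+$. Hölder's inequality, (9) and Lemma 5.4 give
$$\sum{}'w_{ij}^2\le\Big(\sum w_{ij}^pe^{\theta d(i,j)}\Big)^{1-\theta}\Big(\sum{}'e^{-(1-\theta)d(i,j)}\Big)^\theta\le C\alpha^{-3}N\Big(\frac{|\Omega|}N\Big)^\theta\le C\alpha^3N .$$
In the last step we used $\alpha^{-25\theta}\le C$ and $\delta^{\theta^2/2}=\alpha^6$.

Put $G_\alpha=e^{A_\alpha\tau}$. The matrix $P-G_\alpha$ is supported on the columns in $\Omega$. The product $(A'-A_\alpha)G_\alpha$ involves only the rows of $G_\alpha$ in $\Omega^+$. By (8) and the last display,
$$\|P-G_\alpha\|_2+\|(A'-A_\alpha)G_\alpha\|_2\le C\alpha\sqrt N .$$
By (7), $\|G_\alpha\|_2\le C\sqrt N$. Combining these bounds with (10) and the identity
$$\dot G'-\dot G_\alpha=A'(G'-G_\alpha)+(A'-A_\alpha)G_\alpha,$$
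we obtain $\mathcal N(G'-G_\alpha)\le C\alpha\sqrt N$.

Lemma 3.4(c) now yields $\sqrt{f(K')}\le\sqrt{f(K)}+C\alpha\sqrt N$. Since $f(K)\le CN$, the claim follows. ∎

### 5.3 Proof of Theorem 5.1

Take $\alpha=c\varepsilon$, and take $\delta$ as in Lemma 5.5. We construct a partition $\mathcal P$ by growing balls.

Put $\eta=\delta/(2\Gamma)$. In the graph that remains, pick a vertex, and let $r\ge0$ be the least integer such that the ball of radius $r+1$ is at most $1+\eta$ times as large as the ball of radius $r$. Remove the ball of radius $r$ as a part, and repeat.

Cubic growth forces $r\le C\eta^{-2}$, so each part has at most $C\delta^{-6}\le s$ agents. At most $\Gamma\eta N$ undirected edges join different parts. The set $Z$ of their endpoints therefore has at most $\delta N$ elements.

Apply Lemma 5.5 to $Z$. The block rows of $A_{K'}$ in $Z$ have no off-diagonal blocks, and every other agent has all its neighbors in its own part. So $A_{K'}$ is block diagonal with respect to $\mathcal P$. By (1) and Lemma 3.2,
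$$\sum_{S\in\mathcal P}\phi_\kappa(S)\le f(K')\le(1+\varepsilon/3)f(K).$$
The algorithm builds $\mathcal P$, applies Lemma 3.3 to each part with accuracy $\varepsilon/3$, and assembles the results by (1). ∎

Both theorems show that robustness costs almost nothing, although none was assumed.

**Corollary 5.6.** Under the hypotheses of Theorem 4.1 or Theorem 5.1, the gain $K^\varepsilon$ satisfies
$$|K^\varepsilon|_\infty+\sup_{\operatorname{Re}z\ge0}\|(z-A_{K^\varepsilon})^{-1}\|\le Cs,$$
where $s$ is the bound on the block size. In particular, the bound does not depend on $N$.

*Proof.* Apply Lemma 3.2 to each block. ∎

**Remark.** Any descent method started at $K^\varepsilon$, including projected gradient descent, retains the factor $1+\varepsilon$. The global guarantee itself comes from the search within patches.

## 6 Hardness on General Graphs

We now show that some restriction on the graph is needed. We use the APX-hardness of Max-Cut on cubic graphs [16]: for some $\eta_0>0$, it is NP-hard to estimate the maximum cut of a cubic graph on $n$ vertices within $\eta_0n$.

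**Theorem 6.1.** There are constants $\Gamma$, $\kappa_0$ and $\varepsilon_0>0$ with the following property. For every $\kappa\in[\kappa_0,\infty]$, it is NP-hard to approximate $\min_{\mathcal K_\kappa}f$ within a factor $1+\varepsilon_0$. This holds for $\nu=1$, $A=0$ and $\Sigma=I$, on directed graphs of degree at most four, self-loops aside.

*Proof.* Given a cubic graph on $n$ vertices, introduce one agent for each edge $e$, and two agents $v,v'$ for each vertex $v$. The permitted feedback is
$$u_e=-a_ex_e,\qquad u_v=-b_vx_v+\sum_{e\ni v}k_{ve}x_e,\qquad u_{v'}=-b'_vx_{v'}+l_vx_v .$$
It is stabilizing exactly when all $a_e$, $b_v$ and $b'_v$ are positive.

We view $f$ as the stationary expected running cost under independent unit white noises. The running cost is
$$\sum_v\Psi_v+2r\sum_e(x_e^2+u_e^2)+2\zeta\sum_{e=vw}x_vx_w,$$
where
$$\Psi_v=q_1x_v^2+q_2u_v^2+x_{v'}^2+u_{v'}^2-2\lambda x_{v'}\sum_{e\ni v}x_e+4\lambda^2\sum_{e\ni v}(x_e^2+u_e^2).$$
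It is positive definite for $q_1,q_2\in(1,2)$, $\lambda\ge1$, $r\ge0$ and $0<\zeta\le1/6$.

The expectation $\psi=\mathbb E\Psi_v$ depends only on the gains of the five agents involved. By Lemma 3.2 it has compact sublevel sets. Put $\pi=\frac12\sum_{e\ni v}(a_e+1/a_e-2)\ge0$. Let $g_{ve}\in L^2$ be the response of $x_v$ to the initial condition $x_e(0)=1$. Then
$$f=\sum_v(\psi_v+r\pi_v+3r)+2\zeta\sum_{e=vw}\langle g_{ve},g_{we}\rangle.\tag{11}$$

*Step 1: each vertex carries a sign.* Let $\psi_*$ be the minimum of $\psi$ subject to $\pi=0$, that is, to $a_e=1$. We drop the index $v$ from the gains.

Under this constraint, the mixed term in $\psi$ equals
$$-\frac{\lambda\,l\sum_ek_e}{(1+b)(1+b')},$$
and all other terms depend on $k$ only through its Euclidean norm $|k|$. For large fixed $\lambda$, the mixed term is nonzero at every minimizer. By Cauchy–Schwarz, the three entries of $k$ are then equal and nonzero.

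The value $\psi_*$ is a concave function of $(q_1,q_2)$. Fix a point where it is differentiable. At such a point, all minimizers have the same values of $\mathbb Ex_v^2$ and $\mathbb Eu_v^2$. With $m=|k|^2/(2(1+b))$, the Lyapunov equation gives
$$b\,\mathbb Ex_v^2=\tfrac12+m,\qquad \mathbb Eu_v^2=\tfrac b2+m .$$
These equations determine $b$ and $m$.

Hence there is a function $g\neq0$ such that, at every minimizer, the three responses $g_{ve}$ all equal $g$ or all equal $-g$. Both signs occur, by the symmetry $(k,l)\mapsto(-k,-l)$. Let $\kappa_0$ bound the gains at the minimizers.

*Step 2: deviations do not pay.* Define
$$\chi=\min_{\sigma=\pm1}\sum_{e\ni v}\big(2\|g\|_2\|g_{ve}-\sigma g\|_2+\|g_{ve}-\sigma g\|_2^2\big).$$
This function is continuous, vanishes at the minimizers, and is at most $C(1+\psi)$. We claim that for every $\eta>0$ one can choose $\zeta$ and $r$ so that, for all stabilizing gains,
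$$\psi+r\pi\ge\psi_*+\zeta(\chi-\eta).\tag{12}$$

On $\{\pi=0,\ \chi\ge\eta\}$, compactness of the sublevel sets gives $\psi-\psi_*\ge c_\eta\chi$ for some $c_\eta>0$. For small $\zeta$, the set where $\psi\le\psi_*+\zeta(\chi-\eta)$ is therefore disjoint from $\{\pi=0\}$. It is also compact, since $\chi\le C(1+\psi)$. So $\pi$ has a positive lower bound on this set, and a large $r$ gives (12).

*Step 3: the reduction.* Let $\sigma_v$ attain the minimum defining $\chi_v$. Then
$$2\sum_{e=vw}\langle g_{ve},g_{we}\rangle\ge2\|g\|_2^2\sum_{e=vw}\sigma_v\sigma_w-\sum_v\chi_v .$$
Together with (11) and (12), this bounds $f$ from below. Choosing a minimizer of the appropriate sign at each vertex bounds $\min f$ from above. For every $\kappa\ge\kappa_0$ we obtain
$$\Big|\min_{\mathcal K_\kappa}f-n(\psi_*+3r)-\zeta\|g\|_2^2\,(3n-4\,\mathrm{maxcut})\Big|\le\zeta\eta n .$$

Take $\eta=\eta_0\|g\|_2^2$. All weights are now fixed constants, which determines $\Gamma$. Since $\min f\le Cn$, an approximation within $1+\varepsilon_0$ estimates the maximum cut within $\eta_0n$, provided $\varepsilon_0$ is small.

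Finally, replacing the weights by nearby rationals changes $f$ by a factor arbitrarily close to one, uniformly in $K$ and $n$. ∎

## 7 Concluding Remarks

For the networks considered here, spurious local minima do not prevent efficient global approximation when the graph is a chain, or when it has at most cubic growth and the gains are bounded. In both cases some near-optimal controller splits the network into independent groups whose size does not depend on $N$.

Three cases remain open. We do not know whether the gain bound in Theorem 5.1 can be removed, even on the square lattice. We also do not know whether that theorem extends to growth of order $r^d$ with $d>3$; Lemma 5.4 would then need a moment of order $p>d-1$, which a small damping does not provide. Lastly, our arguments need an input at every agent, so they do not cover the partially actuated networks that are also considered in [1].
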